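# Understanding Self-supervised Learning with Local Augmentations

Claude

*Autonomous unpublished manuscript*

## Abstract

We explain how contrastive self-supervised learning (SSL) can extract high-level latent variables from augmentations that know nothing about them. We work in the symmetric binary *hierarchical latent tree model* (HLTM) of Tian et al. (2020), with branching factor $d$ and polarity $\rho$. Their augmentation keeps the root and resamples everything else, which presupposes the class. We replace it by any informative patchwise augmentation that leaves no feature exactly invariant, such as flipping or masking pixels.

First, we prove a Poincaré inequality showing that the features most stable under augmentation are nearly functions of the top of the tree. We deduce that, when $d\rho^2>1$, every minimizer of the whitened contrastive loss over *all* functions has a linear probe for the root within $\varepsilon$ of the Bayes error. On deep trees, the output dimension needed is independent of both the input size and the augmentation. In general, $K$ outputs resolve on the order of $\log\log K$ levels and ignore the rest. The threshold and the conditions on the augmentation are necessary. Finally, we obtain Bayes-optimal probes from polynomially many samples, both for deep ReLU networks of unrestricted architecture and, in polynomial time, for a top layer trained by the covariance operator.

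## 1 Introduction

Contrastive methods such as SimCLR (Chen et al., 2020) are trained to ignore small distortions of an image, and they end up representing the object in it. No such distortion turns one dog into another. Two views of an image share the class, but they also share a vast amount of detail, and a low-dimensional representation must choose what to keep. Why it should keep the class is a basic question for the theory of SSL.

Tian et al. (2020) proposed a setting in which to ask this question. They showed that contrastive updates amplify features that vary across samples and survive augmentation. They modeled data by a latent tree whose root is the object, whose inner nodes are parts and whose leaves are pixels. Their analysis, however, assumes that augmentation resamples every variable except the root. A positive pair is then two independent images of one class, so the choice of what to keep has been made in advance.

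In this paper, we remove that assumption. Augmentation acts independently on each pixel or patch, and it may be arbitrarily weak. The encoder is unrestricted and is given no information about the tree. We show that the hierarchy in the data is enough to select the features. Evidence about a high-level variable can be pooled from many places, so its best detector is more stable than any detector of a lower-level variable, by a factor of at least $d\rho^2$ per level. We prove that there is no other way for a feature to be that stable.

As a result, the optimal representation consists of functions of the top latents, and it contains their posterior means up to a small error. For the root, this happens exactly above the Kesten–Stigum threshold $d\rho^2=1$, that is, whenever any method can recover it.

To our knowledge, this is the first proof that local augmentation alone yields a Bayes-optimal representation of bounded dimension in a hierarchical model of unbounded depth.

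## 2 Related Works

Early guarantees assume that views are independent given the class (Arora et al., 2019), or rely on redundancy between views, with bounds that depend on a density ratio (Tosh et al., 2021). HaoChen et al. (2021) identify optimal representations with eigenfunctions of the augmentation graph. Johnson et al. (2023) show that these eigenfunctions approximate any target whose variation under augmentation is small *compared with the first omitted eigenvalue*. That comparison is a hypothesis in these works. In our setting both quantities vanish as the input grows, and proving the comparison is the main task.

Saunshi et al. (2022) show that bounds which ignore the function class become vacuous when augmentations are disjoint, and deteriorate when they are nearly so. Optimal representations have been computed for the uniform Boolean cube (Cabannes et al., 2023) and for stationary signals (Torralba and Weiss, 2026). Feature suppression was observed by Chen et al. (2021) and analyzed for linear encoders by Xue et al. (2023).

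For hierarchical data, Kong et al. (2023) identify latents with masked autoencoders under invertibility assumptions. Oko et al. (2025) study contrastive learning from two modalities joined at the root. Ren et al. (2026) analyze supervised layerwise training of a network matched to the tree.

We borrow three ideas from the study of spin systems on trees. Linear pooling goes back to Kesten and Stigum (1966). Decomposing variance level by level is standard for Glauber dynamics (Martinelli et al., 2004). Boosting weak estimates by belief propagation is due to Mossel et al. (2016), and we use the theorem of Yu and Polyanskiy (2023) that this boosting is optimal.

## 3 Overall framework

**Notation.** Consider a complete $d$-ary tree of height $L$, with $d\ge2$ and $N=d^L$ leaves. A node $\mu$ has depth $|\mu|$ and a latent variable $z_\mu\in\{\pm1\}$. The root $z_0$ is uniform. Children are independent given their parent, with $\mathbb E[z_\nu\mid z_\mu]=\rho z_\mu$ and $0<\rho<1$. Let $Z_k$ collect the latents of depth at most $k$, and put
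$$\lambda:=d\rho^2 .$$
We write $\mathbb V$ for variance and $\|f\|$ for the $L^2$ norm. Constants $C$ depend only on $d$ and $\rho$, and subscripts show further dependence.

**Data and augmentation.** Each leaf $i$ independently emits a patch $x_i$ from $z_i$ through a fixed channel. A *view* $y$ of the sample $x$ is obtained by drawing $y_i\sim p_{\rm aug}(\cdot\mid x_i)$ independently for each patch. Alphabets are finite, and symbols of probability zero are discarded. A positive pair $(y,y')$ consists of two independent views of one sample.

**Assumption 1.** The augmentation satisfies two conditions.

1. It is *informative*: $y_i$ is not independent of $z_i$.
2. It has *no shortcut*: no nonconstant function $\phi$ satisfies $\phi(y_i)=\phi(y_i')$ almost surely.

**Definition 1 (Selectivity and energy).** A *feature of height $h$* is a real function $f$ of the view of a tree of height $h$. Its *selectivity* and *energy* are
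$$s(f):=\mathbb E[z_0f],\qquad \mathcal E(f):=\mathbb E\,\mathbb V[f\mid x]=\tfrac12\mathbb E\,(f(y)-f(y'))^2 .$$
Let $R_h:=\max s(f)^2/\mathcal E(f)$, over nonconstant features of height $h$.

The energy is the scalar form of the intra-augmentation covariance of Tian et al. The remaining variance, $\mathbb V_x\,\mathbb E[f\mid x]$, corresponds to their covariance operator.

**Strength of the augmentation.** A subscript $\sigma\in\{\pm1\}$ means that the root has a parent with value $\sigma$. The law $\mathbb P_\sigma$ has density $1+\rho\sigma z_0$ with respect to $\mathbb P$, so
$$(1-\rho)\,\mathcal E\le\mathcal E_\sigma\le2\,\mathcal E. \tag{1}$$
Let $T$ be the maximum of $\mathbb V_\sigma[f]/\mathcal E_\sigma(f)$ over $\sigma$ and nonconstant features of a single patch. Assumption 1 says that $R_0>0$ and $T<\infty$. When $\lambda>1$, define
$$\kappa:=\max(1,T/R_0),\qquad L_*:=L-\log_\lambda\kappa .$$

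For example, let $x_i=z_i$. *Flipping* each pixel with probability $\eta\in(0,\frac12)$ gives $\kappa\le(1-2\eta)^{-2}$. *Masking* each pixel with probability $\eta\in(0,1)$ gives $\kappa=(1-\eta)^{-1}$. In both cases $\kappa$ stays bounded as $\eta\to0$.

**The objective.** A representation $F=(f_1,\dots,f_K)$ is *whitened* if it has mean zero and identity covariance, as in Ermolov et al. (2021). We take $K$ smaller than the number of possible views. Let $r_+$ and $r_-$ be half the squared output distance for a positive and a negative pair. For whitened $F$, the simple contrastive loss is
$$\mathbb E[r_+-r_-]=\mathcal E(F)-K,\qquad \mathcal E(F):=\sum_{l}\mathcal E(f_l).$$
A *minimizer* minimizes this loss over all whitened functions of the view.

We have $\mathcal E(f)=\langle f,(I-\mathcal M)f\rangle$, where $\mathcal Mf(y):=\mathbb E[f(y')\mid y]$ is positive semi-definite. By Ky Fan's principle, a minimizer spans centered eigenfunctions of $I-\mathcal M$ with the $K$ smallest eigenvalues. The spectral contrastive loss targets the same eigenfunctions (HaoChen et al., 2021).

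We compare the best linear probe with the Bayes estimator that sees the *clean* sample:
$$\mathrm{err}_\mu(F):=\min_{w,b}\mathbb E\,(z_\mu-w^\top F(y)-b)^2,\qquad \mathrm{err}^*_\mu:=\mathbb E\,\mathbb V[z_\mu\mid x].$$

All proofs are in the Appendix.

## 4 The Hierarchical Poincaré Inequality

Our first result bounds the part of a feature that the top levels do not explain.

**Theorem 1 (Hierarchical Poincaré inequality).** *Let $\lambda>1$ and let Assumption 1 hold. Then $R_{h+1}\ge\lambda R_h$. Moreover, every feature $f$ of height $h$ satisfies*
$$\mathbb E\,\mathbb V[f\mid Z_k]\le A\,R_{h-k}\,\mathcal E(f),\qquad A:=1+\frac2{\lambda-1},$$
*for all integers $0\le k\le h-\log_\lambda\kappa$.*

Intuitively, a unit of variance that comes from below depth $k$ costs energy of order at least $1/R_{L-k}$. The best root detector costs only $1/R_L$, which is smaller by a factor of at least $\lambda^k$. We do not know the exponential growth rate of $R_h$. We never need it, because the same quantity appears in the upper and lower bounds.

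## 5 Feature Emergence through Local Augmentation

We now state our main result.

**Theorem 2 (Optimal representations recover the top of the tree).** *Let $\lambda>1$, let Assumption 1 hold, and let $F$ be any minimizer with $K$ outputs.*

**(a) High-level latents are decoded optimally.** *For every $\varepsilon>0$ there is $c=c(d,\rho,\varepsilon)$ such that*
$$\mathrm{err}_\mu(F)\le\mathrm{err}_\mu^*+\varepsilon\qquad\text{whenever}\quad|\mu|\le\min(\log_d\log_2K,\ L_*)-c .$$

**(b) Low-level detail is discarded.** *For every unit vector $w$ and integer $0\le k\le L_*$,*
$$\mathbb E\,\mathbb V[w^\top F\mid Z_k]\le C\log^2(2K)\,\lambda^{-k}.$$
*Consequently $\mathrm{err}_\mu(F)\ge1-\varepsilon$ once $\min(|\mu|,L_*)\ge C\log(\log(4K)/\varepsilon)$, for $0<\varepsilon<1$.*

**(c) One output already detects the root.** *For pixel flips with $K=1$ and $L_*\ge C$, the minimizer is unique up to sign and has $|s(F)|\ge1/C$.*

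### 5.1 Discussion and Remarks

**Uniformity.** The constants depend on neither $N$ nor the augmentation. The same $K$ serves for flip probability $1/4$, for flip probability $1/N^2$, and for masking all but a $C_\varepsilon\lambda^{-L}$ fraction of the pixels.

At flip probability $1/N^2$, a view almost always equals its sample. Thus nearly disjoint augmentations need not produce bad minimizers. This is consistent with Saunshi et al. (2022), since exactly disjoint augmentations have shortcuts. Weak augmentation does make the optimal energy small, so the loss must be minimized to *relative* accuracy in the energy.

**Labels and clean inputs.** Since $F$ is whitened, the probe can be estimated by averaging $z_\mu\cdot(1,F)$ over $m$ labeled views. This adds at most $(K+1)/m$ to the expected error, independently of $N$. By Jensen's inequality, the probe is no worse on the clean representation $\mathbb E[F\mid x]$.

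**Intermediate latents.** Under the augmentation of Tian et al., $\mathcal M$ has rank one on centered features, so only the root is rewarded at the output. Under local augmentation, the parts also appear, level by level. Parts (a) and (b) show that on deep trees the depth resolved is of order $\log\log K$.

### 5.2 When features fail to emerge

**Theorem 3 (Necessity and suppression).** *Fix the emission and augmentation channels.*

**(a)** *There exist $K$ and $\varepsilon>0$ such that every minimizer has $\mathrm{err}_0(F)\le1-\varepsilon$ for all large $L$ if and only if $\lambda>1$ and Assumption 1 holds.*

**(b)** *Let Assumption 1 hold, and let the input consist of two independent trees of height $L$ whose polarities satisfy*
$$d\rho_1^2>1,\qquad(1-\rho_1^2)^{-d}<d\rho_2^2 .$$
*There is $a>0$ such that, for large $L$ and all $K<2^{N^a}$, every minimizer is a function of the second tree alone.*

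Part (b) applies, for example, to $d=4$, $\rho_1=0.51$ and $\rho_2=0.95$. The first root would be decoded optimally if its tree were presented alone. A more stable hierarchy excludes it at every polynomial dimension. Theorem 2(a) therefore needs some homogeneity in the data.

## 6 SSL Training with Finitely Many Samples

We now restrict the encoder and train on $n$ independent positive pairs. In this section $\lambda>1$, the augmentation flips pixels with a fixed probability $\eta\in(0,\frac12)$, and constants may depend on $\eta$. Neither learner is told the tree.

### 6.1 Deep ReLU networks

A *network* is any acyclic circuit of affine and ReLU units. Its *size* is its number of weights and biases. Let $S(F)$ be the least integer $S$ such that a network of size at most $S$ computes $F$ and $\max_y\|F(y)\|_2\le S$. Let $\widehat{\mathcal E}$ be the empirical energy.

**Theorem 4 (Deep ReLU networks, constant dimension).** *For every $\varepsilon>0$ and $K\ge K_0(\varepsilon)$ there are $\theta,b,b'>0$ with the following property. Let $L$ be large and $n\ge N^{b'}$. Among networks with $K$ outputs that are whitened on the sample and have $S(F)\le N^b$, consider the objective*
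$$S(F)^\theta\,\widehat{\mathcal E}(F).$$
*With probability at least $1-1/N$, every $F$ within a factor $1+\theta$ of the infimum satisfies $\mathrm{err}_0(F)\le\mathrm{err}^*_0+\varepsilon$.*

We do not know whether small networks can represent the eigenfunctions in Theorem 2. The proof avoids this question. From any network with a poor probe, it builds a better network out of restricted copies of that same network.

### 6.2 Training with the covariance operator

Let $\varphi(y)$ be the vector of nonconstant multilinear monomials of degree at most $D$, whitened on the $2n$ views. We train a top layer $F=W\varphi$. Here the Jacobian is the identity, so the covariance operator of Tian et al. acts through $\mathbb V_x\,\mathbb E[\varphi\mid x]$. Let $\widehat{\mathrm{OP}}$ be its estimate, the symmetrized empirical cross-covariance of positive pairs. Starting from a standard Gaussian matrix, iterate
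$$W\leftarrow\mathrm{orth}\big(W+\tfrac12W\,\widehat{\mathrm{OP}}\big), \tag{2}$$
where $\mathrm{orth}$ orthonormalizes the rows.

**Theorem 5 (Polynomial time, polylogarithmic dimension).** *For every $\varepsilon>0$ there are integers $D,b$ with the following property. For large $L$, take $K=L^b$ and $n\ge N^b$. After $N^b$ steps of (2), we have $\mathrm{err}_0(F)\le\mathrm{err}_0^*+\varepsilon$ with probability at least $1-1/N$.*

## 7 Conclusion and Future Works

In a homogeneous binary latent tree, contrastive learning does not need an augmentation designed around the class. Any informative local augmentation without a shortcut selects the top of the hierarchy and makes its Bayes estimates linearly accessible.

Several questions remain open. Our constant $c(d,\rho,\varepsilon)$ is not explicit, and the dimension we require is doubly exponential in it. Theorem 4 concerns approximate global minimizers and Theorem 5 trains one layer, so neither analyzes SGD on all layers of a deep network. We also do not treat InfoNCE in fixed dimension, nonlocal augmentations such as cropping, or categorical latents.

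# Appendix

## A The Hierarchical Poincaré Inequality (Section 4)

### A.1 Lemmas

Fix a feature $f$ of height $h$ and a depth $1\le k\le h$. Number the nodes of depth $k$ by $l=1,\dots,d^k$. Let $z^l$ be the latent at node $l$, let $x^l,y^l$ be the data and view below it, and let $\sigma_l$ be the value of its parent. Given $Z_{k-1}$, these subtrees are independent with laws $\mathbb P_{\sigma_l}$.

Define the *slices* of $f$ by
$$g_l(\cdot):=\mathbb E\big[f(y^{<l},\cdot,y^{>l})\mid Z_{k-1},y^{<l}\big].$$
They are random features of height $h-k$. Also put $\Delta_k(f):=\|\mathbb E[f\mid Z_k]-\mathbb E[f\mid Z_{k-1}]\|^2$.

**Lemma 1 (Slicing).** *For any law of the root,*
$$\mathbb E\,\mathbb V[f\mid Z_{k-1}]=\sum_l\mathbb E\,\mathbb V_{\sigma_l}[g_l],\qquad \sum_l\mathbb E\,\mathcal E_{\sigma_l}(g_l)\le\mathcal E(f),\qquad \Delta_k(f)\le(1-\rho^2)\sum_l\mathbb E\,s(g_l)^2 .$$

*Proof.* Condition on $Z_{k-1}$. Reveal $y^1,y^2,\dots$ in turn and add the variances of the martingale increments. This gives the first identity.

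Doing the same after also conditioning on $x$ gives
$$\mathcal E(f)=\sum_l\mathbb E\,\mathcal E_{\sigma_l}(g_l'),\qquad g_l':=\mathbb E[f(y^{<l},\cdot,y^{>l})\mid y^{<l},x^{>l}].$$
Averaging $g'_l$ over $x^{>l}$ yields $g_l$. Since $\mathcal E_{\sigma_l}$ is convex, the second claim follows.

Finally, reveal $z^1,z^2,\dots$ in turn. Each has conditional variance $1-\rho^2$, so
$$\Delta_k(f)=(1-\rho^2)\sum_l\mathbb E\,s(g''_l)^2,\qquad g''_l:=\mathbb E[g_l\mid Z_{k-1},z^{<l}].$$
Convexity of $s(\cdot)^2$ gives the third claim. ∎

**Lemma 2 (A crude spectral gap).** *Let $\Lambda:=(1-\rho^2)^{-d}$. Every feature of height $h\ge1$ satisfies $\mathbb V[f]\le T\Lambda^h\mathcal E(f)$, under $\mathbb P$ and under each $\mathbb P_\sigma$.*

*Proof.* Let the root have law $(p,1-p)$, and let $P_\pm$ be the laws of the view given the root. Then
$$\frac{\mathbb E\,\mathbb V[z_0\mid y]}{\mathbb V[z_0]}=\sum_y\frac{P_+P_-}{pP_++(1-p)P_-}\ge\Big(\sum_y\sqrt{P_+P_-}\Big)^2\ge\frac1\Lambda .$$
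The first inequality is Cauchy–Schwarz. The second is data processing, since the two laws of the root's children have Hellinger affinity $(1-\rho^2)^{d/2}$.

As $z_0$ is binary, Cauchy–Schwarz now gives
$$\mathbb V\,\mathbb E[f\mid z_0]=\frac{\mathrm{Cov}(f,\mathbb E[z_0\mid y])^2}{\mathbb V[z_0]}\le(1-1/\Lambda)\,\mathbb V[f].$$
Hence $\mathbb V[f]\le\Lambda\,\mathbb E\,\mathbb V[f\mid z_0]$. Apply the first two parts of Lemma 1 with $k=1$ and induct on $h$, starting from the definition of $T$. ∎

In particular, $R_h$ is finite and attained.

**Lemma 3 (Pooling).** *For $g$ of height $h$, let $Pg:=(d\rho)^{-1}\sum_{l=1}^dg(y^l)$, a feature of height $h+1$. Then*
$$s(Pg)=s(g),\qquad\mathcal E(Pg)=\mathcal E(g)/\lambda,\qquad\mathbb V[Pg]\le s(g)^2+\mathbb V[g]/\lambda .$$

*Proof.* We have $\mathbb E[g(y^l)\mid z_0]=\mathbb Eg+\rho s(g)z_0$. The $d$ summands are independent given $x$, and also given $z_0$. Add their conditional variances in each case. ∎

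### A.2 Theorem 1

Lemma 3 gives $R_{h+1}\ge\lambda R_h$. Lemma 1 and (1) give
$$\Delta_i(f)\le2R_{h-i}\,\mathcal E(f),\qquad\mathbb E\,\mathbb V[f\mid Z_{h-1}]\le T\,\mathcal E(f). \tag{3}$$
For $k<h$, orthogonality of martingale increments yields
$$\mathbb E\,\mathbb V[f\mid Z_k]=\sum_{i=k+1}^{h-1}\Delta_i(f)+\mathbb E\,\mathbb V[f\mid Z_{h-1}]. \tag{4}$$
Now $R_{h-i}\le\lambda^{k-i}R_{h-k}$ and $T\le\kappa R_0\le\lambda^{h-k}R_0\le R_{h-k}$. Summing the geometric series proves the theorem for $k<h$.

For $k=h$ the left side is at most $T\mathcal E(f)$, since further conditioning reduces expected variance. When $h=0$, this follows by averaging the definition of $T$ over $\sigma$. ∎

## B Feature Emergence (Section 5)

### B.1 Lemmas

A *detector of strength $\gamma$* is a feature $g$ with $|g|\le1$ and $\mathbb E[g\mid z_0]=\gamma z_0$, where $z_0$ is the root of its own tree.

**Lemma 4 (Clipping).** *If $s(g)=1$ and $\mathbb V[g]\le M$, then clipping and affine maps turn $g$ into a detector of strength $1/(4M)$ and energy at most $\mathcal E(g)$. In particular, if $\lambda^h\ge\kappa$, there is a detector of height $h$, strength $\gamma_0:=1/(4+4A)$ and energy at most $1/R_h$.*

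*Proof.* Note that $M\ge1$. Center $g$ and clip it to $[-M,M]$. Clipping changes it by at most $g^2/(4M)$, so the selectivity remains at least $3/4$. Center again and rescale to selectivity $1/(4M)$. The scale factor is at most $1/(3M)$, so the result is bounded by one. All these maps are 1-Lipschitz and cannot increase the energy.

For the last claim, take $g$ attaining $R_h$ with $s(g)=1$. Theorem 1 with $k=0$ gives $\mathbb V[g]\le1+A$. ∎

**Lemma 5 (Products of stable features).** *Let $j\ge1$, and let $g$ have height $L-j$ and selectivity $\gamma\ne0$. Let $g_1,\dots,g_m$ be its copies on distinct subtrees at depth $j$. Their multilinear polynomials form a space of dimension $2^m$, on which*
$$\mathcal E(G)\le\frac{2m\,\mathcal E(g)}{(1-\rho^2)\gamma^2}\,\|G\|^2 .$$

*Proof.* Given $Z_{j-1}$, the copies are independent with variances at least $(1-\rho^2)\gamma^2$. This gives the dimension. Write $G=a_l+b_lg_l$, where $a_l,b_l$ depend only on the other copies. Then $\|G\|^2\ge(1-\rho^2)\gamma^2\|b_l\|^2$. The Efron–Stein inequality, applied conditionally on $x$, gives
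$$\mathcal E(G)\le\sum_l\mathbb E\big[b_l^2\,\mathcal E_{\sigma_l}(g)\big]\le2\,\mathcal E(g)\sum_l\|b_l\|^2.\qquad∎$$

We use the following published result.

**Robust reconstruction (Yu and Polyanskiy, 2023, Theorem 4).** Observe the latents at depth $r$ through independent copies of an informative symmetric channel. As $r\to\infty$, the law of the root's log-likelihood ratio converges weakly to a limit that does not depend on the channel.

In particular, let $U$ be the latents at depth $r$. Let $B$ consist of conditionally independent signs with $\mathbb E[B_l\mid U]=\gamma U_l$, where $\gamma>0$. Posterior entropy is a bounded continuous function of the log-likelihood ratio, so
$$\delta_r:=I(z_0;U\mid B)=H(z_0\mid B)-H(z_0\mid U)\longrightarrow0 .$$

**Lemma 6 (Decoding from weak detectors).** *For all $\gamma,\varepsilon\in(0,1)$ there is $r\ge1$, depending only on $d,\rho,\gamma,\varepsilon$, with the following property. Let $j=|\mu|+r\le L$. There are $m\le d^{2r}$ subtrees at depth $j$ and a multilinear $\Phi:[-1,1]^m\to[-1,1]$ such that*
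$$\mathbb E\,(z_\mu-\Phi(g_1,\dots,g_m))^2\le\mathrm{err}^*_\mu+\varepsilon$$
*for the copies of any detector $g$ of strength $\gamma$ and height $L-j$. The map $\Phi$ depends on neither $g$ nor $L$.*

*Proof.* Choose $a$ with $\rho^{2a}\le\varepsilon/2$, then $r\ge a$ with $2d^a\delta_r\le\varepsilon/2$. Let $\pi$ be the ancestor $a$ levels above $\mu$, or the root if $|\mu|\le a$. Let $U$ be the latents of depth $j$ below $\pi$.

Round each corresponding $g_l$ independently to a sign $B_l$ with mean $g_l$. Given $Z_j$, these signs are independent with means $\gamma U_l$. Let $\Phi$ be the multilinear extension of $\mathbb E[z_\mu\mid B]$. Averaging over the rounding, Jensen's inequality bounds the error of $\Phi(g_1,\dots,g_m)$ by $\mathbb E\,\mathbb V[z_\mu\mid B]$.

**Removing the noise.** Split $U$ and $B$ according to the at most $d^a$ nodes $\nu$ of depth $|\mu|$ in the subtree of $\pi$. The pairs $(U_\nu,B_\nu)$ are independent given these latents. Hence
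$$I(z_\mu;U\mid B)\le I((z_\nu)_\nu;U\mid B)\le\sum_\nu\big[H(U_\nu\mid B_\nu)-H(U_\nu\mid B_\nu,z_\nu)\big]\le d^a\delta_r .$$
By Pinsker's inequality, $\mathbb E\,\mathbb V[z_\mu\mid B]\le\mathbb E\,\mathbb V[z_\mu\mid U]+\varepsilon/2$.

**Restoring the rest of the tree.** If $\pi$ is the root, data processing gives $\mathbb E\,\mathbb V[z_\mu\mid U]\le\mathrm{err}^*_\mu$, and we are done. Otherwise it gives $\mathbb E\,\mathbb V[z_\mu\mid U,z_\pi]\le\mathrm{err}^*_\mu$.

Given $U$, the path from $\pi$ to $\mu$ is a Markov chain. Its conditional means have the form $\tanh(t\pm\beta)$, where $\tanh\beta=\rho$ and the sign is the parent's value. These two means differ by at most $2\rho$. So the two values of $\mathbb E[z_\mu\mid U,z_\pi]$ differ by at most $2\rho^a$. Revealing $z_\pi$ therefore reduces the error by at most $\rho^{2a}\le\varepsilon/2$. ∎

For whitened $F$, put $e(F):=\max_{\|w\|=1}\mathcal E(w^\top F)$. The next lemma adapts the spectral approximation bound of Johnson et al. (2023) to approximate minimizers in a restricted class.

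**Lemma 7 (Exchange).** *Let $G$ be a feature. Suppose that every whitened $K$-tuple in $\mathrm{span}(1,F,G)$ has energy at least $(1-\delta)\mathcal E(F)$. Then*
$$\mathrm{dist}\big(G,\mathrm{span}(1,F)\big)\le\sqrt{\delta K}\,\|G\|+\sqrt{\mathcal E(G)/e(F)} .$$

*Proof.* We may assume that $G$ is centered and lies outside $\mathrm{span}(F)$. Let $V=\mathrm{span}(F,G)$, and let $u\in V$ be a unit vector orthogonal to $F$. Let $e'\ge e(F)$ be the largest eigenvalue of $\mathcal E$ on $V$.

On the orthogonal complement of a top eigenvector, $\mathcal E$ has trace $\mathcal E(F)+\mathcal E(u)-e'$. The hypothesis therefore gives $e'-\mathcal E(u)\le\delta\mathcal E(F)\le\delta Ke'$.

Both $\mathcal E$ and $e'\|\cdot\|^2-\mathcal E$ are positive semi-definite forms on $V$. Applying Cauchy–Schwarz to each gives
$$e'|\langle u,G\rangle|\le\sqrt{\delta Ke'}\sqrt{e'}\,\|G\|+\sqrt{e'\mathcal E(G)} .$$
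The distance in question is $|\langle u,G\rangle|$. ∎

### B.2 Theorem 2

Here and below it suffices to obtain excess error $O(\varepsilon)$ for $\varepsilon<1$.

**Part (a).** Let $k=\lfloor\min(\log_d\log_2K,L_*)\rfloor$. For centered $f$, the function $\mathbb E[f\mid Z_k]$ is centered and depends only on the $d^k$ latents at depth $k$. Such functions form a space of dimension $2^{d^k}-1<K$. So some unit $f\in\mathrm{span}(F)$ has $\mathbb E[f\mid Z_k]=0$. Theorem 1 gives
$$e(F)\ge\frac1{A\,R_{L-k}} .$$

Take $r$ from Lemma 6 with $\gamma=\gamma_0$, and let $j=|\mu|+r$. We have $k-j\ge c-r-1$, which is nonnegative for large $c$. Lemmas 4, 5 and 6 give a feature $G$ with
$$\mathbb E(z_\mu-G)^2\le\mathrm{err}^*_\mu+\varepsilon,\qquad\mathcal E(G)\le C_\varepsilon/R_{L-j}.$$
Lemma 7 with $\delta=0$ now yields
$$\mathrm{dist}\big(G,\mathrm{span}(1,F)\big)^2\le C_\varepsilon\frac{R_{L-k}}{R_{L-j}}\le C_\varepsilon\lambda^{j-k}.$$
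This is at most $\varepsilon^2$ for large $c$.

**Part (b).** Suppose that $1\le j\le L_*$ and $2^{d^j}>K$. Apply Lemma 5 to copies of the detector of Lemma 4 on all subtrees at depth $j$. The resulting space has at least $K$ centered dimensions. By the min–max principle,
$$e(F)\le C\,d^j/R_{L-j}. \tag{5}$$

Take the least $j\ge1$ with $2^{d^j}>K$, so that $d^j\le d\log_2(2K)$. If $k\le j$, the claim is trivial because $\lambda^k\le d^j$. Otherwise, Theorem 1 and (5) bound the conditional variance by $Cd^j\lambda^{j-k}\le Cd^{2j}\lambda^{-k}$.

For the consequence, let $f=w^\top F$ and $k\le\min(|\mu|,L_*)$. Splitting $f$ into $\mathbb E[f\mid Z_k]$ and a remainder gives
$$|\mathbb E[z_\mu f]|\le\rho^{|\mu|-k}+C\log(2K)\lambda^{-k/2}.$$
Take $k=\lfloor\min(|\mu|,L_*)/2\rfloor$ and use $1-\mathrm{err}_\mu(F)=\max_{\|w\|=1}\mathbb E[z_\mu w^\top F]^2$.

**Part (c).** Let $f$ be increasing and nonconstant. Then $\bar f(x):=\mathbb E[f\mid x]$ is also increasing and nonconstant, since the flip channel is monotone and invertible.

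Fix a pixel $i$ and condition on $y_{-i}$. Re-rooted at $i$, the latents form a tree-indexed Markov chain with conditional means $\tanh(t\pm\beta)$. So the laws given $x_i=1$ and $x_i=-1$ have a monotone coupling in which, with positive probability, all spins are $+1$ in the first and $-1$ in the second. Thus $\mathbb E[\bar f\mid x_i,y_{-i}]$ is strictly increasing in $x_i$. Also, $\mathbb P(x_i=1\mid y)$ is strictly increasing in $y_i$. It follows that $\mathcal Mf$ is strictly increasing in every coordinate.

Modulo constants, $\mathcal M$ therefore maps each nonzero element of the cone of increasing functions into the interior of that cone. By the Perron–Frobenius theorem for cones, its top eigenvalue is simple and has an increasing eigenvector $f$. Centered and normalized, this is the minimizer up to sign.

By (b), there is a constant $k$ for which $\psi:=\mathbb E[f\mid Z_k]$ has variance at least $1/2$. As $\psi$ is increasing, $\psi(\mathbf 1)-\psi(-\mathbf 1)\ge1$. Generate the tree by letting each edge copy its parent with probability $\rho$ and otherwise draw a fresh sign. Use the same choices for both values of the root. This coupling is monotone, and all edges down to depth $k$ copy with probability at least $\rho^{2d^k}$. Hence $2s(f)\ge\rho^{2d^k}$. ∎

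### B.3 Theorem 3

**Part (a).** Suppose that $\lambda>1$ and Assumption 1 holds. For large $L$, Lemma 4 gives $\mathrm{err}_0^*\le1-\gamma_0^2$, and Theorem 2(a) applies.

For the converse there are three cases. If $\lambda\le1$, then $\mathrm{err}_0^*\to1$, even when the leaf latents are observed exactly (Bleher et al., 1995). If the augmentation is uninformative, the view is independent of the root.

If there is a shortcut $\phi$, we may take it to be binary. All $2^N$ values of $(\phi(y_i))_i$ have positive probability, and every function of this vector has zero energy. For $K\le2^N-2$, choose $K$ orthonormal such functions that are orthogonal to $1$ and $z_0$. They form a minimizer with $\mathrm{err}_0=1$.

**Part (b).** Here $\mathcal M=\mathcal M_1\otimes\mathcal M_2$. The functions of the second tree form an invariant subspace. By Lemma 2, all eigenvalues of $I-\mathcal M$ on its orthogonal complement are at least $1/(T_1\Lambda_1^L)$.

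Apply (5) to the second tree with $j=\lceil aL\rceil$. It supplies $K$ centered eigenfunctions with eigenvalues $O((d\lambda_2)^{aL}\lambda_2^{-L})$. Since $\lambda_2>\Lambda_1$, these are strictly smaller when $a$ is small and $L$ is large. ∎

## C Training with Finitely Many Samples (Section 6)

### C.1 Theorem 4

Put $\omega:=\sqrt\lambda$ and $M_0:=4\kappa/(\omega-1)$. We first make Theorem 1 constructive.

**Lemma 8 (Extraction).** *Let $u$ be a network feature of height $h$, and suppose that $\mathbb E\,\mathbb V[u\mid Z_t]\ge v>0$ for some $0\le t<h$. Then for some $t<i\le h$ there is a network feature $g$ of height $h-i$ with*
$$s(g)=1,\qquad\mathcal E(g)\le M_0\,\omega^{i-t}\,\mathcal E(u)/v,\qquad\mathrm{size}(g)\le3d^i\,\mathrm{size}(u).$$

*Proof.* Index the terms on the right of (4) by $i=t+1,\dots,h$. Since $\sum_{i>t}(\omega-1)\omega^{t-i}=1$, some term is at least $(\omega-1)\omega^{t-i}v$.

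If $i=h$, take a single rescaled pixel. Its energy is $1/R_0\le\kappa/T$, and (3) gives the claim.

If $i<h$, let $m=d^i$ and consider the slices $g_l$ of $u$ at depth $i$. Replace the expectation over $y^{>l}$ by an average over $m$ independent draws. The result $\hat g_l$ averages $m$ copies of $u$ with some inputs frozen, so its size is at most $3m\,\mathrm{size}(u)$. It is unbiased for $g_l$. Therefore $\mathbb E\,s(\hat g_l)^2\ge\mathbb E\,s(g_l)^2$ and
$$\mathbb E\,\mathcal E_{\sigma_l}(\hat g_l)\le\mathbb E\,\mathcal E_{\sigma_l}(g_l)+\tfrac1m\mathbb E\,\mathbb V[u\mid x,y^{<l},y^{>l}]\le\mathbb E\,\mathcal E_{\sigma_l}(g_l)+\tfrac1m\mathcal E(u).$$
Sum over $l$ and use Lemma 1 and (1). Some realization of some $\hat g_l$ has nonzero selectivity and $\mathcal E/s^2\le4\mathcal E(u)/\Delta_i(u)$. Rescale it. ∎

We now prove a population statement. Suppose that $F$ is exactly whitened and minimizes $S(F)^\theta\mathcal E(F)$ over all whitened networks up to a factor $1+\delta$. We show that its probe is nearly optimal if $K$ is large and then $\theta,\delta\le1$ are small. Write $S=S(F)$. Constants $C_K$ may depend on $K$ and $\varepsilon$, but not on $\theta$, $\delta$ or $L$.

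**Finding a detector inside $F$.** Let $k=\lfloor\log_d\log_2K\rfloor$. As in B.2, some unit $f\in\mathrm{span}(F)$ has $\mathbb E[f\mid Z_k]=0$. Apply Lemma 8 to it with $t=k$ and $v=1$. While the resulting feature has positive height and variance above $1+M_0$, apply the lemma again with $t=0$ and $v=M_0$.

The height decreases each time, so this stops at some total depth $i>k$. The final feature $g$ satisfies
$$s(g)=1,\qquad\mathbb V[g]\le C,\qquad\mathcal E(g)\le M_0\,\omega^{i-k}e(F),\qquad\mathrm{size}(g)\le C_K(3d)^iS .$$
The variance bound also holds at height zero, where $s(g)=1$ forces $\mathbb V[g]=(1-2\eta)^{-2}$.

For $1\le j\le i$, pool $i-j$ times. By Lemma 3 the variance stays bounded, so Lemma 4 applies. Clipping takes two ReLU units. We obtain detectors $g^{(j)}$ of height $L-j$ and a common strength $\gamma_1$, independent of $K$, with
$$\mathcal E(g^{(j)})\le M_0\,\lambda^j\omega^{-i-k}e(F),\qquad\mathrm{size}(g^{(j)})\le C_K(3d)^{2i}S. \tag{6}$$

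**Bounding its size.** Let $j=\lceil\log_dK\rceil$, and suppose that $i\ge j$. Take $K$ copies of $g^{(j)}$ on distinct subtrees. By conditional independence, their covariance is at least $(1-\rho^2)\gamma_1^2I$. Whitening them gives $F'$ with
$$\mathcal E(F')\le C_K\,\omega^{-i}\mathcal E(F),\qquad S(F')\le C_K(3d)^{2i}S .$$
Choose $\theta$ so small that $(3d)^{2\theta}\le\sqrt\omega$. Near-optimality of $F$ then forces $\omega^{i/2}\le C_K$. Thus $i\le C_K$ in every case.

**Decoding.** Apply Lemma 6 to the root with strength $\gamma_1$, and take $K$ so large that $k\ge r$. Approximate $\Phi$ within $\varepsilon$ on the cube by a fixed ReLU network. Compose this network with the copies of $g^{(r)}$ to obtain $G$. The approximating network is Lipschitz, so (6) gives
$$\mathbb E(z_0-G)^2\le\mathrm{err}_0^*+O(\varepsilon),\quad|G|\le2,\quad\mathcal E(G)\le C_\varepsilon\lambda^{-k}e(F),\quad\mathrm{size}(G)\le C_KS .$$

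Suppose that $G$ is at distance greater than $\varepsilon$ from $\mathrm{span}(1,F)$. Its normalized residual is then bounded pointwise by $(4+2S)/\varepsilon$. So every whitened $K$-tuple $F'$ in $\mathrm{span}(1,F,G)$ has $S(F')\le C_KS$. Near-optimality gives
$$\mathcal E(F')\ge(1-\delta-\theta\log C_K)\,\mathcal E(F).$$
By Lemma 7, the distance is at most
$$2\sqrt{K(\delta+\theta\log C_K)}+\sqrt{C_\varepsilon\lambda^{-k}} .$$
This is below $\varepsilon$ if we choose $K$ large and then $\theta,\delta$ small. The contradiction proves the population statement.

**Passing to samples.** By Lemma 2, every whitened $F$ has $\mathcal E(F)\ge N^{-C_1}$ for a constant $C_1$. On the other hand, $K$ whitened pixels have objective at most $C_K$. So, for a suitable $b=b(\theta)$ and large $L$, the population infimum is approached by networks with $S(F)\le N^{b-1}$.

There are $\exp(\mathrm{poly}(N))$ architectures of size at most $N^b$. Each has pseudodimension polynomial in its size (Bartlett et al., 2019), and our outputs are bounded by $N^b$. The standard uniform convergence bound therefore applies to outputs, their products and their squared differences on positive pairs. For $n\ge N^{b'}$, with probability at least $1-1/N$, all empirical means, covariances and energies in this class are accurate to $N^{-C_1-1}$.

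On this event, an affine map within $O(1/N)$ of the identity converts empirical whitening into exact whitening, and conversely. It preserves the affine span, multiplies the energy by $1+O(1/N)$, and multiplies $S$ by at most $C_K$. An approximate empirical minimizer thus gives an approximate population minimizer with
$$1+\delta=(1+\theta)\,C_K^{2\theta}\,(1+O(1/N)).$$
This $\delta$ is as small as required for small $\theta$ and large $L$. ∎

### C.2 Theorem 5

**Lemma 9 (Polynomials are not too peaked).** *Let $w\in\{\pm1\}^m$ be random. Suppose that each coordinate, given the others, takes each value with probability at least $a>0$. Then every polynomial $\psi$ of degree at most $D$ satisfies $\|\psi\|_\infty\le(m+2)^{C_{a,D}}\|\psi\|$.*

*Proof.* Write $\psi$ in multilinear form. The coefficient of a monomial of degree $D$ is a signed average of $\psi$ over those $D$ coordinates, whatever the values of the others. Each assignment to them has conditional probability at least $a^D$. So the coefficient is at most $a^{-D}\|\psi\|$ in absolute value. The part of degree $D$ therefore has supremum at most $(m/a)^D\|\psi\|$. Subtract it and induct on $D$. ∎

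**Lemma 10 (Stability of polynomials).** *A polynomial feature $f$ of height $h$ and degree at most $D$ satisfies $s(f)^2\le(h+2)^{C_D}\lambda^h\mathcal E(f)$.*

*Proof.* Let $\partial_if$ be the multilinear derivative in pixel $i$. To compare the two values of the root, switch the parent value seen by each child subtree, one child at a time. On one subtree, the difference of the two laws is $\rho$ times the difference of the laws given that subtree's own root. Iterating down to the pixels gives
$$s(f)=(1-2\eta)\,\rho^h\sum_i\mathbb E_{Q_i}[\partial_if].$$
Under $Q_i$, the $(d-1)h$ subtrees hanging off the path to $i$ are independent, each with one of the laws $\mathbb P_\sigma$.

Let $w$ list the roots of these subtrees. A monomial touches at most $D$ of the subtrees, so $\mathbb E[\partial_if\mid w]$ has degree at most $D$ in $w$. Under $\mathbb P$, Lemma 9 applies to $w$ with $a=(1-\rho)/2$. Hence
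$$|\mathbb E_{Q_i}\partial_if|\le\|\mathbb E[\partial_if\mid w]\|_\infty\le(h+2)^{C_D}\|\partial_if\| .$$
Cauchy–Schwarz over the $d^h$ pixels gives $s(f)^2\le(h+2)^{C_D}\lambda^h\sum_i\|\partial_if\|^2$.

Given $x$, the pixels of the view are independent, and the Hoeffding decomposition of $f$ has order at most $D$. Therefore $4\eta(1-\eta)\sum_i\|\partial_if\|^2\le D\,\mathcal E(f)$, which finishes the proof. ∎

**A stable polynomial decoder.** Let $u:=(1-2\eta)^{-1}(d\rho)^{-h}\sum_iy_i$ be the pooled pixel of height $h$. It has $s(u)=1$. Reveal the latents from the top down, and then the pixels. At depth $k$ there are $d^k$ martingale increments, each of size $O((d\rho)^{-k})$. Since $\sum_k\lambda^{-k}<\infty$, Azuma's inequality shows that $u$ is sub-Gaussian uniformly in $h$. Given $x$, the difference $u(y)-u(y')$ is a sum of independent centered terms, and is sub-Gaussian with variance proxy $C\lambda^{-h}$.

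For a small fixed $\alpha>0$, we have $s(\sin\alpha u)\ge\alpha-C\alpha^3\ge\alpha/2$. This feature is centered by symmetry. So a multiple $g$ of it, with coefficient at most one, is a detector of strength $\alpha/2$. Take $r$ and $\Phi$ from Lemma 6 for the root, and set $h=L-r$.

Replace the sine by a Taylor polynomial to obtain $\tilde g$. Sub-Gaussianity gives $\|\tilde g-g\|\to0$ as the Taylor degree grows, uniformly in $h$. The copies are independent given $Z_{r-1}$, each with density at most 2 relative to its marginal law. Hence $\Phi(\tilde g_1,\dots,\tilde g_m)$ also converges to $\Phi(g_1,\dots,g_m)$ in $L^2$, uniformly in $h$.

Fix a Taylor degree for which this last error is at most $\varepsilon$ and $s(\tilde g)\ge\alpha/4$. Cauchy–Schwarz gives
$$\mathcal E(\tilde g)\le C_\varepsilon\|u(y)-u(y')\|_{L^4}^2\le C_\varepsilon\lambda^{-h}.$$
By Lemma 5, $G:=\Phi(\tilde g_1,\dots,\tilde g_m)$ is a polynomial of degree at most some $D=D(\varepsilon)$ with
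$$\mathbb E(z_0-G)^2\le\mathrm{err}_0^*+O(\varepsilon),\qquad\|G\|\le2,\qquad\mathcal E(G)\le C_\varepsilon\lambda^{-L}. \tag{7}$$

**Approximate minimizers nearly contain it.** Slicing does not increase degree. So we may use Lemma 10 in place of $R_{h-i}$ in (3). For every $f$ of degree at most $D$, (4) then gives
$$\mathbb E\,\mathbb V[f\mid Z_k]\le L^{C_D}\lambda^{L-k}\mathcal E(f).$$

Take the least $k$ with $\lambda^k\ge L^{C_D+1}$. The function $\mathbb E[f\mid Z_k]$ has degree at most $D$ in $d^k$ latents. Such functions span at most $(d^k+1)^D$ dimensions, which is less than $K=L^b$ for large $b$. As in B.2, every whitened $F$ of degree at most $D$ therefore has $e(F)\ge L\lambda^{-L}$.

Suppose that such an $F$ minimizes the energy in this class up to a factor $1+1/(KN)$. Lemma 7 and (7) place $G$ within $2N^{-1/2}+C_\varepsilon L^{-1/2}$ of $\mathrm{span}(1,F)$. This gives the required probe for large $L$.

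**The iteration finds one.** In this step, exponents $C$ may depend on $D$. On the whitened sample, $I-\widehat{\mathrm{OP}}$ is the matrix of the empirical energy. The update (2) multiplies the row space by $Q:=I+\frac12\widehat{\mathrm{OP}}$. Its eigenvalues $q_1\ge q_2\ge\cdots$ lie in $[\frac12,\frac32]$. Let $v_1,v_2,\dots$ be corresponding orthonormal eigenvectors.

We use the standard bounds on the norm and least singular value of a Gaussian matrix. With probability at least $1-1/(2N)$, the initial row space has a basis $v_l+\zeta_l$, $l\le K$, where $\zeta_l\perp v_1,\dots,v_K$ and $\|\zeta_l\|_2\le N^C$. After $t$ steps it has the basis $v_l+(Q/q_l)^t\zeta_l$, whose Gram matrix is at least $I$.

Fix $\xi\in(0,\frac12)$. Each of the first $l$ basis vectors has a component of norm at most $N^C(1-2\xi/3)^t$ on the eigenvalues below $q_l-\xi$. For $t\ge C\xi^{-1}\log(N/\xi)$, the Rayleigh quotient of $Q$ on their span is thus at least $q_l-2\xi$. By the min–max principle, the empirical energy of $F$ is within $4K\xi$ of its minimum. We may take $\xi$ to be any fixed inverse power of $N$.

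Finally, Lemma 9 with $a=\eta$ bounds every unit-norm polynomial of degree at most $D$ by $N^C$. Apply Hoeffding's inequality entrywise in a population orthonormal basis. With polynomially many samples, the empirical mean, covariance and energy matrices are accurate to any fixed inverse power of $N$, with probability at least $1-1/(2N)$.

The minimum energy is at least $N^{-C_1}$ by Lemma 2. So, after exact whitening, which does not change its affine span, $F$ minimizes the population energy among polynomials of degree at most $D$ up to a factor $1+1/(KN)$. ∎
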